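# Accumulation Points of the Operator Sinkhorn Procedure with Arbitrary Positive Definite Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract** The operator Sinkhorn procedure is the noncommutative version of iterative proportional fitting. It multiplies a tuple of complex matrices alternately from the left and from the right by positive definite matrices, so as to attain a given row marginal and a given column marginal. We prove that the resulting sequence has at most two accumulation points, for all positive definite marginals and every input on which the procedure is defined. For every such input and almost every initial scaling, the two points solve a nonconvex problem globally: within the closure of the set of scalings of the input, they are a closest pair of tuples with the respective marginals. The procedure then converges if and only if this closure contains a tuple with both marginals. The exceptional null set can be nonempty, but it is empty when the marginals are multiples of the identity. For positive inputs and marginals of equal trace, the procedure converges from every initial scaling. As an application, alternating projections solve every solvable instance of Horn's eigenvalue problem from almost every starting point.

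**Keywords** Iterative proportional fitting · Operator scaling · Accumulation points · Alternating projections · Horn's problem

**Mathematics Subject Classification** 68W40 · 15A42 · 90C26 · 14M15

## 1. Introduction

The operator scaling problem starts from complex $k\times\ell$ matrices $A_1,\dots,A_m$ and positive definite matrices $R$ and $C$. It asks for invertible matrices $g$ and $h$ such that the matrices $B_s=gA_sh$ satisfy $\sum_sB_sB_s^*=R$ and $\sum_sB_s^*B_s=C$. Its diagonal case is biproportional fitting. The general case underlies the computation of noncommutative rank (Gurvits 2004; Garg et al 2020), quantum Schrödinger bridges (Georgiou and Pavon 2015) and eigenvalue problems for sums of Hermitian matrices (Franks 2018). The direct analogue of the iterative proportional fitting procedure (IPF procedure) enforces the two equations in turn, each time with the unique positive definite multiplier that does so. We call it the *operator IPF procedure*.

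For nonnegative matrices, Gietl and Reffel (2013) describe the IPF sequence whether or not the problem is solvable. Building on Csiszár and Tusnády (1984), they show that it has at most two accumulation points, that these form a closest pair in I-divergence, and that they coincide exactly when the marginals can be met. Their proof minimizes over two convex sets. In the operator case, the sets of scalings with a given marginal are not convex, and the procedure has cycles that are not optimal.

We prove operator versions of all three statements. The first holds without exception (Theorem 5.1). The second, with Euclidean distance, and the third hold for every input and almost every initial scaling (Theorems 7.1 and 7.2). The words "almost every" cannot be dropped in general, but they can for scalar marginals. The starting point is the appendix of Gietl and Reffel, which pictures the IPF steps as orthogonal projections. For tuples of matrices this picture is exact.

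The classical accumulation points are studied further by Aas (2014) and Brossard and Leuridan (2018). Gurvits (2004) introduced the operator procedure for identity marginals and determined when the marginal errors tend to zero. For positive inputs and identity marginals, Georgiou and Pavon (2015) prove convergence; see Eisenmann et al (2026) for a recent account. Friedland (2017) shows by a fixed point theorem that positive inputs can be scaled to general marginals of equal trace. Matsuda and Soma (2022) interpret the fitting steps in terms of information geometry. Franks (2018) solves the approximate scaling problem for general marginals by a different algorithm, which applies triangular multipliers after a random initial scaling. Unsolvable problems with scalar marginals are treated by Franks et al (2023) with a modified iteration, and by Hirai and Sakabe (2024) with gradient descent. A special case of the procedure is the alternating projection method for frames of Tropp et al (2005), who show that its accumulation points are fixed points. To our knowledge, convergence of the two subsequences for all inputs is new even for identity marginals, and global optimality for general marginals is new even for solvable problems. Unlike Franks, we obtain no bound on the running time.

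Several ingredients are borrowed. The nearest-point property in Section 4 goes back to Uhlmann (1976) and Olkin and Pukelsheim (1982). Our use of the Łojasiewicz inequality follows Attouch et al (2010) and Noll and Rondepierre (2016); Lerman (2005) uses it for the related gradient flow of Kirwan (1984). Deriving eigenvalue inequalities from transversal intersections with Schubert varieties is classical (Fulton 2000; Belkale 2006). That descent methods avoid unstable fixed points is also a familiar principle (Lee et al 2019). Its usual form does not apply here, because the iteration may collapse dimensions and may converge to a singular point of the closure of the set of scalings. Section 6 overcomes both obstacles.

Section 2 collects tools, and Section 3 specifies the procedure. Section 4 identifies fitting with projecting. Section 5 proves that there are at most two accumulation points and describes their structure. Section 6 shows that they almost always give rise to inequalities valid for all scalings. Optimality and the convergence criteria follow in Section 7.

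Throughout, $i$ is a row index and $j$ a column index. We write $r_I=\sum_{i\in I}r_i$ and $r_+=\sum_ir_i$. A star denotes the conjugate transpose, $\mathbb 1$ is an identity matrix, and Hermitian matrices are compared in the Loewner order. "Almost every" refers to Lebesgue measure.

## 2. Analytic tools

We quote two facts. First, let $f$ be a real analytic function on a compact real analytic submanifold of a Euclidean space, and let $f_0\in\mathbb R$. By the *Łojasiewicz inequality* (Łojasiewicz 1965) and compactness, there are $\nu\in(0,1)$ and $K>0$ such that

$$|f-f_0|^{\nu}\le K\,\|\operatorname{grad}f\|\quad\text{wherever $|f-f_0|$ is small enough.}\tag{2.1}$$

Second, let $S$ be any subset of a Euclidean space. Lebesgue's density theorem, applied to the closure of $S$, shows that almost every $\gamma\in S$ satisfies

$$\operatorname{dist}(\gamma',S)=o(|\gamma'-\gamma|)\quad\text{as }\gamma'\to\gamma.\tag{2.2}$$

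The following lemma is a standard dichotomy statement. We include the proof since the maps need not be invertible.

**Lemma 2.1** (Splitting). *Let $D$ be a linear map of a finite-dimensional real or complex space with no eigenvalue of modulus $\tau>0$. Let $E^-$ and $E^+$ be its spectral subspaces for the moduli below and above $\tau$. There are a norm and a number $\delta>0$ such that the solutions of $v_{n+1}=D_nv_n$ have the following properties.*

*(i) If $\tau>1$ and $\|D_n-D\|\le\delta$ for all $n$, then every bounded solution satisfies $|v_n|\le\tau^n|v_0|$.*

*(ii) If $D_n\to D$ and $n_1$ is large, then the solutions starting at time $n_1$ in $E^+$ satisfy $|v_n|\ge(\tau+\delta)^{n-n_1}|v_{n_1}|$. Their values at time $n$ form a subspace that converges to $E^+$.*

*(iii) If $D_n\to D$ and all $D_n$ are invertible, then there is a linear space of solutions with $|v_n|=o(\tau^n)$ whose values at time $n$ form a subspace that converges to $E^-$.*

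*Proof.* Choose $\delta$ and norms on $E^\pm$ such that $|Dv^-|\le(\tau-2\delta)|v^-|$ and $|Dv^+|\ge(\tau+2\delta)|v^+|$. Put $|v^-+v^+|:=\max(|v^-|,|v^+|)$ and $\mathcal K:=\{v\ne0:|v^+|\ge|v^-|\}$. If $\|D'-D\|\le\delta$, then

$$|(D'v)^-|\le(\tau-\delta)|v|\ \text{ for all }v,\qquad|(D'v)^+|\ge(\tau+\delta)|v|\ \text{ for }v\in\mathcal K.$$

Thus $D'$ maps $\mathcal K$ into itself and stretches its vectors by at least $\tau+\delta$. Moreover, $D'v\notin\mathcal K$ implies $|D'v|\le(\tau-\delta)|v|$.

(i) A bounded solution never enters $\mathcal K$.

(ii) Let $\|D_n-D\|\le\delta$ for $n\ge n_1$. The nonzero solutions in question stay in $\mathcal K$. This gives the estimate and shows that the dimension is preserved. Let $v$ be a limit of unit vectors taken from the subspaces at times tending to infinity. By compactness, for every $n$ we have $v=D^nw$ with some $|w|\le\tau^{-n}$. Hence $v^-=0$.

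(iii) Take a limit point of the subspaces $(D_{n-1}\cdots D_{n_1})^{-1}E^-$ as the space of values at time $n_1$. A solution that is in $E^-$ at time $n$ has not met $\mathcal K$ since time $n_1$. In the limit we obtain $|v_{n+1}|\le(\tau-\delta)|v_n|$ for all $n\ge n_1$. A limit $v$ of unit vectors, taken as in (ii), therefore satisfies $|D^nv|\le\tau^n$ for all $n$. Hence $v^+=0$. $\square$

**Lemma 2.2** (Increasing families). *Let $H(z)$, $z\ge1$, be a continuous and strictly increasing family of self-adjoint maps of a Euclidean space, positive definite for large $z$. Let $N$ be the sum of the negative eigenspaces of $H(1)$. Then the orthogonal projection onto $N$ maps $\sum_{z>1}\ker H(z)$ onto $N$.*

*Proof.* The ordered eigenvalues are continuous, strictly increasing and eventually positive. Hence $\dim N=\sum_{z>1}\dim\ker H(z)$.

Suppose that a nonzero $\omega\in N$ is orthogonal to all these kernels. The same count applies to the compressions of $H(z)$ to $\omega^\perp$, whose kernels contain those of $H(z)$. So the form $\langle\cdot,H(1)\cdot\rangle$ is negative definite on a subspace of $\omega^\perp$ of dimension $\dim N$. Write $\omega=H(1)v$ with $v\in N$. With respect to this form, $v$ is negative and orthogonal to $\omega^\perp$. We obtain a negative definite subspace of dimension $\dim N+1$, a contradiction. $\square$

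## 3. Operator IPF procedure

To cover matrices and operators at once, we partition the rows into *row groups* and the columns into *column groups*. Square matrices are called *block diagonal* with respect to these partitions. For each $s=1,\dots,m$ we fix one row group and one column group. Let $V$ be the space of tuples $Z=(Z_1,\dots,Z_m)$ of complex $k\times\ell$ matrices in which $Z_s$ vanishes outside its fixed pair of groups. We set

$$\operatorname{row}(Z):=\sum_sZ_sZ_s^*,\qquad\operatorname{col}(Z):=\sum_sZ_s^*Z_s,\qquad\langle Z,Z'\rangle:=\operatorname{Re}\sum_s\operatorname{tr}Z_s^*Z'_s.$$

The matrices $\operatorname{row}(Z)$ and $\operatorname{col}(Z)$ are block diagonal. Their eigenvalues, in nonincreasing order within each group, form the *row spectrum* $\rho(Z)$ and the *column spectrum* $\sigma(Z)$. Let $\Omega$ be the open set of tuples for which both matrices are positive definite.

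Let $G$ be the group of pairs $\gamma=(g,h)$ of invertible block diagonal matrices, acting by $\gamma Z:=gZh=(gZ_sh)_s$. We call $\gamma Z$ a *scaling* of $Z$. Scalings preserve $\Omega$.

The data of the procedure are an *input* $A\in\Omega$, positive definite block diagonal *marginals* $R$ and $C$, and an *initial scaling* $\gamma\in G$. The spectra of $R$ and $C$, ordered as above, are $r$ and $c$. For positive definite $P$, the equation $LPL=R$ has exactly one positive definite solution,

$$L=P^{-1/2}(P^{1/2}RP^{1/2})^{1/2}P^{-1/2}.$$

It is a real analytic function of $P$, and it is block diagonal when $P$ is. Starting from $A(0):=\gamma A$, the *IPF sequence* is defined for even $t$ by two steps.

- The row step uses the positive definite solution of $L(t)\operatorname{row}(A(t))L(t)=R$ and sets
$$A(t+1):=L(t)A(t).\tag{3.1}$$
- The column step uses the positive definite solution of $M(t+1)\operatorname{col}(A(t+1))M(t+1)=C$ and sets
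$$A(t+2):=A(t+1)M(t+1).\tag{3.2}$$

The procedure *converges* if the sequence $(A(t))$ does.

If all groups are singletons and the tuple has one matrix for each cell $(i,j)$, with the single entry $\sqrt{a_{ij}}$, then the squared moduli of the entries follow the classical IPF procedure. One group on each side and $R=C=\mathbb 1$ give the procedure of Gurvits. We call the marginals *scalar* if they are multiples of the identity on each group, as they are in these two cases.

**Lemma 3.1** (Bounds on the multipliers). *Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $L(2)$. For all even $t\ge2$ we have*

$$\alpha\mathbb 1\le L(t)\le\beta\mathbb 1,\qquad\beta^{-1}\mathbb 1\le M(t+1)\le\alpha^{-1}\mathbb 1.$$

*The IPF sequence stays in a compact subset of $\Omega$.*

*Proof.* Assume the bounds for $L(t)$. Since $\operatorname{col}(A(t))=C$, we get $\alpha^2C\le\operatorname{col}(A(t+1))\le\beta^2C$. An eigenvector $v$ of $M(t+1)$ with eigenvalue $\mu$ satisfies $v^*Cv=\mu^2v^*\operatorname{col}(A(t+1))v$. Hence $\beta^{-1}\le\mu\le\alpha^{-1}$. In the same way we get $\beta^{-2}R\le\operatorname{row}(A(t+2))\le\alpha^{-2}R$, and from this the bounds for $L(t+2)$. The inequalities for the marginals give the last assertion. $\square$

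## 4. Equivalence of fitting and nearest-point projection

We consider the sets

$$\mathcal R:=\{Z\in V:\operatorname{row}(Z)=R\},\qquad\mathcal C:=\{Z\in V:\operatorname{col}(Z)=C\},$$

and the closure $\mathcal S$ of the set of scalings of $A$. The sets $\mathcal R$ and $\mathcal C$ are compact real analytic manifolds. Indeed, for Hermitian block diagonal $H$, the derivative of $\operatorname{row}$ at $Z\in\mathcal R$ maps $\frac12HR^{-1}Z$ to $H$, and similarly for $\operatorname{col}$.

**Theorem 4.1** (Three-points property). *For even $t$, all $Z\in\mathcal R$ and all $Z'\in\mathcal C$ we have*

$$\|A(t)-Z\|^2=\|A(t)-A(t+1)\|^2+\|L(t)^{-1/2}(Z-A(t+1))\|^2,\tag{4.1}$$

$$\|A(t+1)-Z'\|^2=\|A(t+1)-A(t+2)\|^2+\|(Z'-A(t+2))M(t+1)^{-1/2}\|^2.\tag{4.2}$$

*Hence the row step is the nearest-point projection onto $\mathcal R$, and the column step is the nearest-point projection onto $\mathcal C$.*

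*Proof.* Write $X=A(t)$, $L=L(t)$ and $Y=LX$. Both $\langle Z,L^{-1}Z\rangle$ and $\langle Y,L^{-1}Y\rangle=\langle Y,X\rangle$ equal $\operatorname{tr}L^{-1}R$. Also, $\|Z\|^2=\|Y\|^2=\operatorname{tr}R$. Therefore

$$\|L^{-1/2}(Z-Y)\|^2=2\langle Y,X\rangle-2\langle Z,X\rangle=\|X-Z\|^2-\|X-Y\|^2.$$

Equation (4.2) follows by symmetry. $\square$

## 5. Accumulation points of the operator IPF sequence

**Theorem 5.1** (Accumulation points). *For every input $A\in\Omega$, all positive definite marginals and every initial scaling,*

$$\sum_t\|A(t+2)-A(t)\|<\infty.$$

*Thus the even-step subsequence converges to some $X\in\mathcal C\cap\mathcal S\cap\Omega$, and the odd-step subsequence converges to some $Y\in\mathcal R\cap\mathcal S\cap\Omega$.*

*Proof.* For $t\ge2$ put $d_t:=\|A(t+1)-A(t)\|^2$ and $e_t:=\|A(t+1)-A(t-1)\|$. Theorem 4.1 and Lemma 3.1 give

$$d_t-d_{t+1}\ge\kappa\,e_{t+1}^2,\qquad\kappa:=\min(\alpha,\beta^{-1}).\tag{5.1}$$

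So $d_t$ decreases to a limit $d$. Put $\Delta_t:=d_t-d$. If some $\Delta_t$ vanishes, then so do all later $e_t$, and we are done. Assume that all $\Delta_t$ are positive.

Consider the function $\|Z-Z'\|^2$ on $\mathcal C\times\mathcal R$ at the pair formed by $A(t)$ and $A(t+1)$. Its gradient in the variable $A(t+1)$ vanishes, because $A(t+1)$ is a nearest point. For the same reason, $A(t)-A(t-1)$ is normal to the manifold at $A(t)$. The gradient in the variable $A(t)$ is therefore the tangential part of $2(A(t-1)-A(t+1))$. By (2.1) we get $\Delta_t^\nu\le2Ke_t$ for large $t$. Concavity and (5.1) now yield

$$\Delta_t^{1-\nu}-\Delta_{t+1}^{1-\nu}\ge(1-\nu)\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^\nu}\ge\frac{(1-\nu)\kappa}{2K}\,\frac{e_{t+1}^2}{e_t}\ge\frac{(1-\nu)\kappa}{2K}\,(2e_{t+1}-e_t).$$

Summation over $t$ bounds the partial sums of $\sum_te_t$. The limits lie in $\Omega$ by Lemma 3.1. $\square$

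By continuity, the multipliers converge to positive definite matrices $L$ and $M$ with $Y=LX$ and $X=YM$. Thus

$$LX=XM^{-1}.\tag{5.2}$$

The matrix $L\operatorname{row}(X)=\sum_sX_sM^{-1}X_s^*$ is Hermitian. Hence $L$ commutes with $\operatorname{row}(X)$ and with $R=L^2\operatorname{row}(X)$. Likewise, $M$ commutes with $C$. Whenever we study one IPF sequence, we use orthonormal coordinates within the groups in which

$$R=\operatorname{diag}(r_i),\quad L=\operatorname{diag}(\lambda_i),\quad C=\operatorname{diag}(c_j),\quad M^{-1}=\operatorname{diag}(\mu_j).$$

Within a group, indices with equal $r_i$ are ordered by nondecreasing $\lambda_i$, and indices with equal $c_j$ by nonincreasing $\mu_j$. We have $\operatorname{row}(X)=\operatorname{diag}(p_i)$ with $p_i:=r_i/\lambda_i^2$.

A *threshold* is a number $\theta>0$ different from all $\lambda_i$ and $\mu_j$. It defines the sets

$$I:=\{i:\lambda_i>\theta\},\qquad J:=\{j:\mu_j<\theta\}.$$

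By (5.2), the entry $(i,j)$ of $X_s$ vanishes unless $\lambda_i=\mu_j$. So the rows in $I$ and the columns outside $J$ contain the same nonzero entries, and

$$p_I+c_J=c_+.\tag{5.3}$$

We next trace the zeros in $I\times J$ back to the input. Let $\mathrm{Gr}$ be the set of pairs $q=(U,W)$, where $U$ is a space of row vectors of length $k$, $W$ is a space of column vectors of length $\ell$, and each is a direct sum of subspaces belonging to the groups. It is a finite disjoint union of products of complex Grassmannians. We call $q$ a *zero block* of $Z$ if $uZ_sw=0$ for all $u\in U$, $w\in W$ and all $s$. In that case $\gamma q:=(Ug^{-1},h^{-1}W)$ is a zero block of $\gamma Z$.

Let $E_I$ and $F_J$ be the coordinate subspaces belonging to $I$ and $J$, and put $q_\theta:=(E_I,F_J)$. We write $A(2n)=\gamma_nA$, where $\gamma_n=(g_n,h_n)$ is given by

$$\gamma_0=\gamma,\qquad g_{n+1}=L(2n)g_n,\qquad h_{n+1}=h_nM(2n+1).\tag{5.4}$$

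**Lemma 5.2** (Zero blocks). *For every threshold $\theta$, the input $A$ has a zero block $q$ with $\gamma_nq\to q_\theta$.*

*Proof.* The vectors $u_n=ug_n^{-1}$ and $w_n=h_n^{-1}w$ satisfy $u_{n+1}=u_nL(2n)^{-1}$ and $w_{n+1}=M(2n+1)^{-1}w_n$. Apply Lemma 2.1 (iii) in each group, with $\tau=1/\theta$ for rows and $\tau=\theta$ for columns. This yields $q=(U,W)$ with $\gamma_nq\to q_\theta$, and with $|u_n|=o(\theta^{-n})$ and $|w_n|=o(\theta^n)$ for $u\in U$ and $w\in W$. The constant $uA_sw=u_nA_s(2n)w_n$ tends to zero, so it is zero. $\square$

## 6. Spectral inequalities

This section proves that, for almost every initial scaling, equation (5.3) is the extreme case of an inequality that holds on all of $\mathcal S$.

Fix an IPF sequence and a threshold. Near $q_\theta$, the pairs $(U,W)$ are spanned by the vectors

$$\mathbf e_i+\sum_{i'\notin I}x_{ii'}\mathbf e_{i'}\quad(i\in I),\qquad\mathbf f_j+\sum_{j'\notin J}y_{j'j}\mathbf f_{j'}\quad(j\in J),$$

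where $\mathbf e_i$ and $\mathbf f_j$ are the coordinate vectors and each sum stays within one group. The numbers $x_{ii'}$ and $y_{j'j}$ form a chart of $\mathrm{Gr}$. We call $x_{ii'}$ an *inversion coordinate* if $i<i'$, and $y_{j'j}$ an inversion coordinate if $j<j'$. By our ordering of ties, these conditions are equivalent to $r_i>r_{i'}$ and to $c_j>c_{j'}$, respectively.

The zero blocks of $A$ form a Zariski closed subset of $\mathrm{Gr}$. We partition it, once and for all, into finitely many connected complex submanifolds, called *strata*.

**Lemma 6.1** (Transversality). *Suppose that for some stratum $Q$ and some $\gamma'\in G$ the manifold $\gamma'Q$ contains $q_\theta$, and that its tangent space at $q_\theta$ projects onto the space of inversion coordinates. Then*

$$\rho_I(Z)+\sigma_J(Z)\le\|Z\|^2\quad\text{for all }Z\in\mathcal S.\tag{6.1}$$

*Proof.* Let $[i]$ be the set of indices up to $i$ in the group of $i$, and define $[j]$ likewise. Let $\Sigma\subseteq\mathrm{Gr}$ be the Zariski closed set given by

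$$\dim(U\cap E_{[i]})\ge|I\cap[i]|,\qquad\dim(W\cap F_{[j]})\ge|J\cap[j]|\qquad\text{for all }i,j.$$

It contains every point of the chart whose inversion coordinates vanish. By the implicit function theorem, $\gamma''Q$ contains such a point for all $\gamma''$ near $\gamma'$. The set of $\gamma''\in G$ for which $\gamma''A$ has a zero block in $\Sigma$ is Zariski closed, since $\mathrm{Gr}$ is projective. It has interior points, so it is all of $G$.

By continuity, it suffices to prove (6.1) for a scaling $Z$ of $A$. After a further unitary scaling we have $\operatorname{row}(Z)=\operatorname{diag}\rho(Z)$ and $\operatorname{col}(Z)=\operatorname{diag}\sigma(Z)$. Take a zero block $(U,W)\in\Sigma$ of $Z$, with orthogonal projectors $\Pi_U$ and $\Pi_W$. Since $\Pi_UZ\Pi_W=0$, we have

$$\operatorname{tr}(\Pi_U\operatorname{row}(Z))+\operatorname{tr}(\Pi_W\operatorname{col}(Z))=\|\Pi_UZ\|^2+\|Z\Pi_W\|^2\le\|Z\|^2.$$

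The matrix $\operatorname{row}(Z)$ is a nonnegative combination of the projectors $\Pi_{E_{[i]}}$, and

$$\operatorname{tr}(\Pi_U\Pi_{E_{[i]}})\ge\dim(U\cap E_{[i]})\ge\operatorname{tr}(\Pi_{E_I}\Pi_{E_{[i]}}).$$

Hence $\operatorname{tr}(\Pi_U\operatorname{row}(Z))\ge\rho_I(Z)$. In the same way, $\operatorname{tr}(\Pi_W\operatorname{col}(Z))\ge\sigma_J(Z)$. $\square$

The required tangent directions will come from the dynamics. Equation (5.4) defines a real analytic map $\Phi:G\to G$ with $\gamma_n=\Phi^n(\gamma)$. We write tangent vectors at $(g,h)$ as $(\xi g,h\eta)$, where $\zeta=(\xi,\eta)$ lies in the real vector space $\mathfrak g$ of pairs of block diagonal matrices. Such a vector moves $Z=gAh$ with velocity $\xi Z+Z\eta$. Thus the derivative of $\Phi$ is a linear map $D(Z)$ of $\mathfrak g$ that depends only on $Z$, and it is defined and continuous on all of $\Omega$. Along an IPF sequence we get

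$$D_n:=D(A(2n))\to D:=D(X).$$

We denote by $\zeta q$ the velocity that $\zeta$ induces at $q\in\mathrm{Gr}$. At $q_\theta$ it has the coordinates $-\xi_{ii'}$ and $-\eta_{j'j}$.

**Lemma 6.2** (Inversions are unstable). *Let $E^+\subseteq\mathfrak g$ be the spectral subspace of $D$ for the eigenvalues of modulus greater than one. Then $\{\zeta q_\theta:\zeta\in E^+\}$ projects onto the space of inversion coordinates.*

*Proof.* Let $D(\xi,\eta)=(\xi',\eta')$. By (5.4), the variations of the two multipliers are $\xi'L-L\xi$ and $M\eta'-\eta M$. The fitted marginals do not vary. Hence

$$\xi'L-L\xi\ \text{ and }\ M\eta'-\eta M\ \text{ are Hermitian},\tag{6.2}$$

$$\xi'R+R\xi'^*+\sum_sY_s(\eta+\eta^*)Y_s^*=0,\qquad C\eta'+\eta'^*C+\sum_sX_s^*(\xi'+\xi'^*)X_s=0.\tag{6.3}$$

These conditions determine $(\xi',\eta')$. Indeed, two solutions $\xi'$ differ by $HL^{-1}$ with $H$ Hermitian and $HL^{-1}R+L^{-1}RH=0$. Since $L^{-1}R$ is positive definite, $H=0$. The same argument then applies to $\eta'$.

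Fix two values $a>\theta>b$ among the $\lambda_i$ and $\mu_j$. Consider the space of pairs $(x,y)\in\mathfrak g$ with

$$Lx=ax,\quad xL=bx,\quad M^{-1}y=ay,\quad yM^{-1}=by,$$

equipped with the real Frobenius inner product. For $z\ge1$ define $H(z)(x,y):=(H_1,H_2)$ by

$$H_1=\frac{(za-b)\,xR+(zb-a)\,Rx}{ab}+\Big(1-\frac1z\Big)(a+b)\sum_sX_syX_s^*,$$

$$H_2=\Big(a-\frac bz\Big)Cy+\Big(b-\frac az\Big)yC+\Big(1-\frac1z\Big)(a+b)\sum_sX_s^*xX_s.$$

By (5.2), $H(z)$ maps the space into itself, and it is self-adjoint.

We first show that its kernel produces eigenvectors of $D$. Put

$$\xi:=(za-b)x+(zb-a)x^*,\qquad\eta:=(za-b)y+(zb-a)y^*,\tag{6.4}$$

and try $(\xi',\eta')=z(\xi,\eta)$. The two matrices in (6.2) become

$$(za-b)(zb-a)(x+x^*)\quad\text{and}\quad\frac{(za-b)(zb-a)}{ab}(y+y^*),$$

which are Hermitian. We have $\xi+\xi^*=(z-1)(a+b)(x+x^*)$, the same formula for $\eta$ and $y$, and $Y_syY_s^*=ab\,X_syX_s^*$. So the left-hand sides in (6.3) are $zab\,(H_1+H_1^*)$ and $z^2(H_2+H_2^*)$. Consequently, if $z>1$ and $(x,y)\in\ker H(z)$, then $\zeta=(\xi,\eta)$ satisfies $D\zeta=z\zeta$ and lies in $E^+$. The chart coordinates of $\zeta q_\theta$ are the entries of $-(za-b)(x,y)$, and $za-b>0$.

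We now check the hypotheses of Lemma 2.2. Using $R=L^2\operatorname{row}(X)$ and $C=\operatorname{col}(X)$, we obtain

$$\begin{aligned}\frac{d}{dz}\big\langle(x,y),H(z)(x,y)\big\rangle={}&(1-z^{-2})\big(b\|xX\|^2+a\|x^*X\|^2\big)\\&+z^{-2}\big(b\|xX+Xy\|^2+a\|x^*X+Xy^*\|^2\big).\end{aligned}$$

Since $X\in\Omega$, this is positive for $z>1$ and $(x,y)\ne0$. As $z\to\infty$, the diagonal block acting on $x$ grows like $z$ times a positive definite map. The block acting on $y$ tends to the positive definite map $y\mapsto aCy+byC$, and the off-diagonal blocks stay bounded. So $H(z)$ is positive definite for large $z$. Finally,

$$H(1)(x,y)=(a-b)\Big(\frac{xR-Rx}{ab},\ Cy-yC\Big).$$

This map multiplies $x_{ii'}$ by a positive multiple of $r_{i'}-r_i$, and $y_{j'j}$ by a positive multiple of $c_{j'}-c_j$. Its negative eigenspaces thus consist exactly of the inversion coordinates belonging to $(a,b)$. By Lemma 2.2, the vectors (6.4) span all values of these coordinates. Every inversion coordinate belongs to one pair $(a,b)$, so summing over the pairs completes the proof. $\square$

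**Theorem 6.3** (Spectral inequalities). *Fix $A\in\Omega$ and the marginals. For almost every initial scaling $\gamma$, inequality (6.1) holds for all thresholds of the IPF sequence. If the marginals are scalar, this is true for every $\gamma$.*

*Proof.* For scalar marginals there are no inversion coordinates. The group $G$ acts transitively on each component of $\mathrm{Gr}$, so Lemmas 5.2 and 6.1 give the claim. For general marginals we proceed in four steps.

*Step 1: a first null set.* Let $m_n$ be the maximal rank of the derivative of $\Phi^n$ on $G$. Since $\Phi^n$ is real analytic and $G$ is connected, this rank is attained almost everywhere. We discard every $\gamma$ at which it is not attained for some $n$. The sequence $(m_n)$ is nonincreasing, hence constant from some $n_0$ on.

For a remaining $\gamma$ and any $n_1$, the image of $D_{n_1+n_0-1}\cdots D_0$ has dimension $m_{n_0}$. It is contained in the image of $D_{n_1+n_0-1}\cdots D_{n_1}$, which has dimension at most $m_{n_0}$. Therefore

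$$\operatorname{im}(D_{n_1+n_0-1}\cdots D_0)=\operatorname{im}(D_{n_1+n_0-1}\cdots D_{n_1}).\tag{6.5}$$

*Step 2: a second null set.* The pairs $(\gamma_nA,\gamma_nq)$ are orbits of a smooth self-map of $\Omega\times\mathrm{Gr}$, which applies the two multipliers of the first component to both components. We embed $\mathrm{Gr}$ in a Euclidean space. For $\tau>1$, call an open set $\mathcal N\subseteq\Omega\times\mathrm{Gr}$ *$\tau$-slow* if there is a constant $K$ such that any two orbits $(w_n)$ and $(w'_n)$ that stay in $\mathcal N$ satisfy

$$|w_n-w'_n|\le K\tau^n|w_0-w'_0|.$$

Every fixed point has a $\tau$-slow neighborhood. Indeed, in a small coordinate ball the difference of two orbits is a bounded solution of a linear recursion whose matrices are averaged Jacobians. Lemma 2.1 (i) applies with any number in $(1,\tau]$ that is not the modulus of an eigenvalue of the Jacobian at the fixed point.

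For each rational $\tau>1$ we cover the set of fixed points by countably many $\tau$-slow sets. For each stratum we fix a countable base of its topology. Given one of the sets $\mathcal N$, a base set $O$ and an integer $n_2$, we put

$$S(\mathcal N,O,n_2):=\{\gamma:\text{ there is }q\in O\text{ with }(\gamma_nA,\gamma_nq)\in\mathcal N\text{ for all }n\ge n_2\}.$$

From each of these countably many sets we discard the points at which (2.2) fails.

Now fix a $\gamma$ that has not been discarded, and a threshold. Let $q$ be the zero block from Lemma 5.2 and $Q$ its stratum. Put $q_n:=\gamma_nq$, and let $T_n$ be the tangent space of $\gamma_nQ$ at $q_n$. Choose a rational $\tau>1$ below all ratios $\lambda_i/\lambda_{i'}$ and $\mu_{j'}/\mu_j$ that belong to chart coordinates, and below all moduli greater than one of eigenvalues of $D$. For $\zeta\in\mathfrak g$ write $\zeta_n:=D_{n-1}\cdots D_0\zeta$.

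*Step 3: a growth bound.* We claim that there is a constant $K'$ with

$$\operatorname{dist}(\zeta_nq_n,T_n)\le K'\tau^n|\zeta|\quad\text{for all $\zeta\in\mathfrak g$ and all }n.\tag{6.6}$$

The left-hand side is a seminorm in $\zeta$. So it suffices to show that it is $O(\tau^n)$ for each fixed $\zeta$.

The orbit $(\gamma_nA,q_n)$ converges to the fixed point $(X,q_\theta)$. From some time $n_2$ on, it stays in one of the chosen $\tau$-slow sets $\mathcal N$. Thus $\gamma\in S(\mathcal N,O,n_2)$ for every base set $O$ containing $q$. We apply (2.2) to base sets shrinking to $q$. This gives numbers $\varepsilon_l\downarrow0$ and points $(\gamma^l,q^l)\in G\times Q$ with three properties: $q^l\to q$, the quotients $(\gamma^l-\gamma)/\varepsilon_l$ tend to the tangent vector represented by $\zeta$, and the orbit of $(\gamma^lA,\gamma^lq^l)$ stays in $\mathcal N$ from time $n_2$ on.

Put $\Psi_n(\gamma',q'):=\Phi^n(\gamma')q'$ and $\delta_l:=\varepsilon_l+|q^l-q|$. Since $\mathcal N$ is $\tau$-slow,

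$$|\Psi_n(\gamma^l,q^l)-\Psi_n(\gamma,q)|\le K''\tau^n\delta_l$$

for $n\ge n_2$ and large $l$, with $K''$ independent of $n$ and $l$. Along a subsequence, $\varepsilon_l/\delta_l\to\chi\in[0,1]$ and $(q^l-q)/\delta_l\to v$, where $v$ is tangent to $Q$ and $|v|=1-\chi$. Dividing by $\delta_l$ and letting $l\to\infty$ yields

$$|\chi\,\zeta_nq_n+v_n|\le K''\tau^n,\tag{6.7}$$

where $v_n\in T_n$ is the image of $v$ under the derivative of the action of $\gamma_n$.

In the chart, the invertible linear maps that take $v_n$ to $v_{n+1}$ converge to the diagonal map with entries $\lambda_i/\lambda_{i'}$ and $\mu_{j'}/\mu_j$. All these entries exceed $\tau$. So $v\ne0$ implies $|v_n|/\tau^n\to\infty$, and (6.7) rules out $\chi=0$. Dividing (6.7) by $\chi$ proves the claim.

*Step 4: transversality.* By Lemma 2.1 (ii) and (6.5), there is a subspace $E\subseteq\mathfrak g$ with two properties. The spaces $\{\zeta_n:\zeta\in E\}$ converge to $E^+$. Moreover, there are $\varepsilon,\delta>0$ such that $|\zeta_n|\ge\varepsilon(\tau+\delta)^n|\zeta|$ for all $\zeta\in E$ and all large $n$.

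Pass to a subsequence along which $T_n$ converges to a space $T$. By (6.6), the quotient $\operatorname{dist}(\zeta_nq_n,T_n)/|\zeta_n|$ tends to zero uniformly on $E\setminus\{0\}$. Hence $T$ contains $\zeta q_\theta$ for all $\zeta\in E^+$. By Lemma 6.2, $T$ projects onto the inversion coordinates.

Since $q_n\to q_\theta$, there are $\tilde\gamma_n\in G$ tending to the identity with $\tilde\gamma_nq_n=q_\theta$. Along the subsequence, the tangent spaces of $\tilde\gamma_n\gamma_nQ$ at $q_\theta$ also converge to $T$. Surjectivity is an open condition, so Lemma 6.1 applies to $\gamma'=\tilde\gamma_n\gamma_n$ for some large $n$. $\square$

## 7. Optimality of the accumulation points

**Theorem 7.1** (Global optimality). *Fix $A\in\Omega$ and positive definite marginals. For almost every initial scaling, and for every initial scaling if the marginals are scalar, the accumulation points $X$ and $Y$ have the following properties.*

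*(i) Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex, and finite on $(0,\infty)$. Then $X$ minimizes*

$$\sum_ir_i\,f\big(\rho_i(Z)/r_i\big)\quad\text{over }Z\in\mathcal C\cap\mathcal S.$$

*The spectrum $\rho(X)$ is the same for all these initial scalings.*

*(ii) The pair $(X,Y)$ is a closest pair,*

$$\|X-Y\|=\min\{\|Z-Z'\|:Z\in\mathcal C\cap\mathcal S,\ Z'\in\mathcal R\cap\mathcal S\}.$$

*Proof.* (i) Let $Z\in\mathcal C\cap\mathcal S$ and $\rho:=\rho(Z)$. Then $\sigma(Z)=c$ and $\rho_+=\|Z\|^2=c_+=p_+$. Theorem 6.3 and (5.3) give $\rho_I\le p_I$ for every threshold.

Let $f'$ be the right derivative of $f$. The number $f'(p_i/r_i)=f'(\lambda_i^{-2})$ is a nonincreasing function of $\lambda_i$. As a vector indexed by $i$, it is therefore a constant minus a nonnegative combination of the indicators of the sets $I$. This yields

$$\sum_ir_if(\rho_i/r_i)-\sum_ir_if(p_i/r_i)\ge\sum_if'(p_i/r_i)(\rho_i-p_i)\ge0.\tag{7.1}$$

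For the strictly convex function $f(x)=-\sqrt x$ we obtain

$$\sum_i\sqrt{r_i\rho_i}\le\sum_i\sqrt{r_ip_i},\quad\text{with equality only if }\rho=p.\tag{7.2}$$

The vector $\rho(X)$ arises from $p$ by sorting within groups. For $Z=X$, the rearrangement inequality therefore gives the reverse of (7.2), so $\rho(X)=p$. Now (7.1) is the asserted minimality, and (7.2) characterizes $p$ without reference to the initial scaling.

(ii) Write each tuple as one $k\times m\ell$ matrix and apply von Neumann's trace inequality in each row group. Together with (7.2), this gives

$$\langle Z,Z'\rangle\le\sum_i\sqrt{r_i\rho_i(Z)}\le\sum_i\sqrt{r_ip_i}=\sum_i\lambda_ip_i=\langle X,Y\rangle.$$

Since $\|Z\|=\|X\|$ and $\|Z'\|=\|Y\|$, the assertion follows. $\square$

The choices $f(x)=x\log x$ and $f(x)=-\log x$ show that $\rho(X)$ is the I-projection of $r$ onto the attainable row spectra, in either argument.

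We call $A$ *positive* if for all nonzero vectors $u$ and $w$ there is an $s$ with $uA_sw\ne0$. This is the operator analogue of a matrix without zeros, also known as positivity improving.

**Theorem 7.2** (Convergence of the operator IPF procedure). *Fix $A\in\Omega$ and positive definite marginals.*

*(i) If $\mathcal S$ contains no tuple with both marginals, the procedure converges for no initial scaling. If $\mathcal S$ contains such a tuple, the procedure converges to one for almost every initial scaling, and for every initial scaling when the marginals are scalar.*

*(ii) Let $r_+=c_+$. Suppose that $r_I+c_J\le c_+$ for all index sets $I$ and $J$ such that $A$ has a zero block with the same dimensions as $(E_I,F_J)$ in each group. Then the procedure converges for every initial scaling.*

*(iii) If $r_+=c_+$ and $A$ is positive, then for every initial scaling the procedure converges to a scaling of $A$ with both marginals.*

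*Proof.* (i) A limit of the whole sequence lies in $\mathcal C\cap\mathcal R\cap\mathcal S$. If this set is nonempty, Theorem 7.1 (ii) gives $X=Y$.

(ii) Suppose that $X\ne Y$, so that $L\ne\mathbb 1$. Since $\sum_i\lambda_i^2p_i=r_+=p_+$, the largest $\lambda_i$ exceeds one. For a threshold between one and this value we have $r_I>p_I$. Hence $r_I+c_J>c_+$ by (5.3). Together with Lemma 5.2, this contradicts the hypothesis.

(iii) Every zero block has $U=0$ or $W=0$, so (ii) applies. By compactness there is an $\varepsilon>0$ with $\sum_s|uA_sw|^2\ge\varepsilon^2|u|^2|w|^2$ for all $u$ and $w$. This implies $\|gAh\|\ge\varepsilon\|g\|\|h\|$, with operator norms on the right. Moving a scalar from $h_n$ to $g_n$, we may assume that $\|h_n\|=1$. Then $(g_n)$ is bounded, and a convergent subsequence gives $X=gAh$. Since $X\in\Omega$, both $g$ and $h$ are invertible. $\square$

For singleton groups, the hypothesis of (ii) holds whenever some matrix dominated by the input has both marginals. Thus Theorems 5.1 and 7.2 contain the two main theorems of Gietl and Reffel (2013). Part (iii) gives a constructive proof that positive inputs are scalable. The next example shows that the null set in (i) cannot be omitted.

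**Example 7.3.** Take one group on each side, $m=1$, the $2\times2$ input $A=\mathbb 1$, and the marginals $R=\operatorname{diag}(2,1)$ and $C=\operatorname{diag}(1,2)$. With the identity as initial scaling, the sequence alternates between $\operatorname{diag}(\sqrt2,1)$ and $\operatorname{diag}(1,\sqrt2)$. Yet the scaling

$$\begin{pmatrix}0&\sqrt2\\1&0\end{pmatrix}$$

has both marginals. The instability of the cycle can be seen directly. Let $O_\varphi$ be the rotation by the angle $\varphi$. Then

$$\langle O_\varphi C^{1/2},R^{1/2}O_\psi\rangle=2\sqrt2\cos\varphi\cos\psi+3\sin\varphi\sin\psi.$$

So two steps multiply $\tan\varphi$ by $9/8$. This is one of the two values $z=9/8$ and $z=2$ in $(1,\infty)$ at which the map $H(z)$ of Lemma 6.2 is singular.

Horn's problem asks for Hermitian matrices with prescribed spectra and a prescribed sum. After adding multiples of the identity, all data may be taken positive definite.

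**Corollary 7.4** (Horn's problem). *Let $R,C_1,\dots,C_m$ be positive definite $k\times k$ matrices. Suppose that $R$ is a sum of $m$ Hermitian matrices with the spectra of $C_1,\dots,C_m$. From almost every tuple of $m$ complex $k\times k$ matrices, alternating nearest-point projections onto the sets*

$$\Big\{Z:\sum_sZ_sZ_s^*=R\Big\}\quad\text{and}\quad\{Z:Z_s^*Z_s=C_s\text{ for all }s\}$$

*converge to a tuple $X$, and the matrices $X_sX_s^*$ form such a decomposition of $R$.*

*Proof.* Take one row group and $m$ column groups, all of size $k$, and let $A_s$ be the identity in the $s$-th block. The scalings $(gh_1,\dots,gh_m)$ of $A$ are dense, so $\mathcal S=V$. If $R=\sum_su_sC_su_s^*$ with unitary $u_s$, then $(u_sC_s^{1/2})_s$ has both marginals. By Theorem 7.2 (i) and Fubini's theorem, there is a $g$ for which the procedure converges for almost every $h$. Theorem 4.1 identifies its steps with the projections. $\square$

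## 8. Outlook

The proof of Theorem 5.1 does not determine the exponent in the Łojasiewicz inequality, and the proof of Theorem 6.3 does not bound the time spent near an unstable cycle. We do not know whether a random initial scaling leads to a running time comparable with that of the triangular algorithm of Franks (2018).

Step 1 of Theorem 6.3 uses all directions in $G$. It remains open whether a random unitary initial scaling is enough. A positive answer would give Theorem 7.1 for the unscaled input and almost all marginals with given spectra. Finally, the arguments rely on finite dimension, and they leave open the case of trace class marginals on infinite-dimensional Hilbert spaces.
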